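# Memory–Data Trade-offs in Recursive Variable Selection for Sparse Nonparametric Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider the system $y_{k+1}=f(y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-q})+\varepsilon_{k+1}$ with standard Gaussian white input and noise. The unknown $f$ depends on at most $d$ of its arguments, $d$ is fixed, and $\ell=\max(p,q)$ is large. We ask how long a record a recursive algorithm with $M$ bits of memory needs to find the contributing variables at a given point. Suppose that $f$ and its first two derivatives are bounded by $\rho\le1$, and that its nonzero partial derivatives at the point are at least $\rho$ divided by a fixed, sufficiently large power of $\log(2\ell/\rho)$. Put $n=\rho^{-2}$. Up to logarithmic factors, in the values and in the ranges, the answer is $\ell+n\max(1,\ell/M)^d$ when $M$ exceeds $n$, and $n\max(1,\ell^d/M)$ when $M$ lies between $\ell$ and $n$. Thus for $\rho=1$, about $\ell^{1-1/d}$ bits, less than one regressor, are necessary and sufficient to match off-line methods. For $\ell\ll n\ll\ell^d$, the required length jumps by the factor $\ell^d/n$ once the memory cannot hold the off-line record. The lower bounds apply to every recursive algorithm. The exact answer for $M$ below both $\ell$ and $n$ is left open.**

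## I. INTRODUCTION

A nonlinear system with long, unknown delays has many candidate variables, of which often only a few matter. We study the nonlinear autoregressive system with exogenous inputs (NARX)

$$y_{k+1}=f(y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-q})+\varepsilon_{k+1},\tag{1}$$

and the problem of finding the variables in which $f$ has a nonzero partial derivative at a given point.

Penalized local methods for this problem appear in [2][3]. Ren, Zhao and Gao [1] replace the penalty by a threshold on a local linear estimate and prove strong consistency. Their aims are to ease the curse of dimensionality and to obtain estimates that are simple to update as data arrive. It is natural to ask whether these aims are compatible. Off-line, sparsity does remove the curse in regression [4][5]. A recursive algorithm, however, must decide what to keep before it knows which variables matter.

Limits imposed by memory have been studied for independent samples: in sparse linear regression [6], in parity learning [7][8], and in planted and other high-dimensional problems [9][10]. The closest result is due to Dagan and Shamir [11]. They show that finding a correlation of size $\rho$ among $K$ candidates takes about $K/(M\rho^2)$ samples. Their main statement on parities needs $\rho\lesssim K^{-3}$, and they leave the true range of validity open. These results do not cover (1), where successive regressors overlap and storing the regressor is itself a cost.

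This paper makes three contributions, under the assumptions listed in the abstract and in Section III. First, we give a recursive algorithm that can work with only a random fraction of the regressor in memory. It needs no mixing or stationarity. Second, we prove that every recursive algorithm needs a record of order $n(\ell/M)^d$. Third, we prove the stronger bound $n\ell^d/M$ whenever $\max(M,\ell)\le n$. Up to logarithms, this reaches the memory size at which the whole off-line record can be stored and the bound fails. Theorem 3 combines these results into matching bounds.

Several ideas are borrowed. Products of independently shifted random strings, analyzed bit by bit, come from bounded-storage cryptography [12][13]. The exponent $1-1/d$ also occurs in a one-message problem with a fully random matching [14]. Discarding paths with a large likelihood ratio is familiar from [7][8]. Lemma 6 combines operator-norm chaining [15], the method of mixtures [16] and online principal components [17].

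Section II states the problem and the algorithm, and Section III the results. Section IV gives an example and Section V concludes. The lemmas are proved in the Appendix.

## II. RECURSIVE VARIABLE SELECTION ALGORITHM

Write $\varphi_k=[y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-q}]^T$ and $\ell=\max(p,q)$. The entries $y_{k-j}$ and $u_{k-j}$ of $\varphi_{k-1}$ have *lag* $j$. Fix a point $\varphi^*\in[-1,1]^{p+q}$ and an integer $1\le d\le\ell$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $d$ unless stated otherwise.

*Definition 1* ([2][3]): The $j$-th entry of the regressor is a contributing variable at $\varphi^*$ if $\partial_jf(\varphi^*)\ne0$.

*Definition 2:* An $M$-bit recursive algorithm has a state $W_k\in\{0,1\}^M$, with $W_0$ fixed and

$$W_k=F_k(W_{k-1},u_k,y_k,\omega),\qquad k=1,\dots,N.\tag{2}$$

Its answer is a function of $(W_N,\omega)$. The $F_k$ are arbitrary measurable maps, and $\omega$ is an independent random seed that costs no memory.

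---

**Algorithm 1** Variable Selection with $M$ Bits

**Initialization:** Take $\rho\in(0,1]$, $\delta\in(0,\frac12]$ and $\alpha\ge\log(2\ell/(\rho\delta))$. For a small constant $c_0$, choose $b\in[c_0\delta/2,c_0\delta]$ with $1/b$ an integer. Set

$$h=b^{d+2},\quad\kappa=(2h^{-2}+2)^d,\quad e_0=h^4\rho/\kappa,\quad n_0=\lceil C\alpha/e_0^2\rceil.$$

Let $\vartheta=1$ if $\rho<h^2$, and $\vartheta=0$ otherwise.

Cut $\mathbb R$ into intervals of length $h$ covering $[-1/h,1/h]$ and two half-lines. Products of these sets are *cells*. A *candidate* is a set of $d$ regressor entries. A *table* is a function of a candidate's entries that is constant on cells and bounded by $\rho$. Cut time into *segments* of length $n_0$.

**Step 1. Scoring of candidates**

On a segment that starts after time $\ell$, the score of a candidate is the minimum over its tables $g$ of

$$\frac1{n_0}\sum_k\big[(y_k-g(\varphi_{k-1}))^2-\vartheta y_k^2\big].\tag{3}$$

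The minimizer consists of the cell means, clipped to $[-\rho,\rho]$. Keep the lowest score so far and its table $\hat g$. Use one of two modes.

*Mode I.* Mark each segment independently with probability $\pi=\min\{1,M/(C\alpha\ell)\}$. Store the current segment, and keep each marked segment and its successor for $\ell+n_0$ further steps. At the end of a segment, score every candidate whose entries over that segment are all in store. Stop after $\lceil C\alpha\pi^{-d}\rceil$ scoring segments.

*Mode II.* Store the regressor. On each segment, score $\lfloor M/(C\alpha\kappa)\rfloor$ new candidates by running counts and sums. Stop when all candidates have been scored.

**Step 2. Variable selection at $\varphi^*$**

With $X$ uniform on $[-b,b]^{p+q}$, compute

$$\hat\theta(j)=3b^{-2}E_X[X_j\,\hat g(\varphi^*+X)],\tag{4}$$

and select the indices with $|\hat\theta(j)|>\delta\rho/2$.

---

*Remark 1:* Step 2 is a thresholded local linear fit, as in [1], but it involves only the $d$ entries of $\hat g$. A sample is stored as its interval label and a rounded value. All numbers are kept to $O(\alpha)$ bits.

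## III. THEORETICAL PROPERTIES AND OPTIMALITY OF ALGORITHM

We use the following assumptions.

A1) $\{u_k\}_{k\ge1}$ and $\{\varepsilon_k\}_{k\ge1}$ are independent iid $\mathcal N(0,1)$ sequences. The initial regressor $\varphi_0$ is arbitrary, unobserved and independent of them.

A2) $f$ is twice continuously differentiable and depends on at most $d$ of its arguments. The function and its partial derivatives of first and second order are bounded by $\rho\in(0,1]$.

A3) Every nonzero $\partial_jf(\varphi^*)$ has modulus at least $\delta\rho$.

Put $n=\rho^{-2}$ and $\lambda=\log(2\ell/\rho)$. Let $N^*(M)$ be the least $N$ for which some $M$-bit algorithm, knowing $p,q,d,\rho,\delta,\varphi^*$, returns exactly the contributing variables with probability at least $2/3$ for every system satisfying A1)–A3).

*Remark 2:* The sparsity in A2) is global, as in [4][5]. This is stronger than the assumption in [1], which concerns only $\nabla f(\varphi^*)$.

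*Lemma 1:* Assume A1) and A2). With probability at least $1-e^{-\alpha}/2$, the following holds. If some scored candidate contains all arguments on which $f$ depends, then $\max_j|\hat\theta(j)-\partial_jf(\varphi^*)|\le\delta\rho/3$.

*Proof:* See Appendix A. ∎

*Theorem 1:* Assume A1)–A3), and let $\Gamma=(\alpha/\delta)^C$. Algorithm 1 uses at most $M$ bits and is correct with probability at least $1-e^{-\alpha}$ in each of the following cases:

(i) Mode I with $M\ge\Gamma n$, where $N\le\ell+\Gamma n\max(1,\ell/M)^d$;

(ii) Mode II with $M\ge\Gamma\ell$, where $N\le\ell+\Gamma n\max(1,\ell^d/M)$.

*Proof:* Note that $\kappa$ and $n_0/n$ are bounded by powers of $\alpha/\delta$. By Lemma 1 and A3), the answer is correct once a candidate containing the arguments of $f$ has been scored. Mode II scores all the candidates, of which there are at most $(2\ell)^d$. This proves (ii).

In Mode I, an entry of lag $j$ is available on segment $i$ if segment $i-\lceil j/n_0\rceil$ is marked. A given candidate therefore needs at most $d$ marks. Among $R$ segments, at least $R/d^2$ need pairwise disjoint sets of marks. So the candidate is missed with probability at most $\exp(-\pi^dR/d^2)\le e^{-\alpha}/4$.

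By Chernoff's bound, at most $C(\pi\ell/n_0+\alpha)$ segments are ever held together, except with probability $e^{-\alpha}/4$. They occupy $C\alpha(\pi\ell+\alpha n_0)$ bits, which is at most $M/2$ for a suitable constant in $\pi$. The algorithm gives up in case of overflow. This proves (i). ∎

For the lower bounds, let $\ell\ge\ell_0(d)$ be large. Put $B=\lfloor\ell/(8d)\rfloor$ and $K=B^d$, and define the integer intervals

$$J_i=\big(\ell-2(d-i)B-B,\ \ell-2(d-i)B\big],\qquad i=1,\dots,d.$$

Every $S=(j_1,\dots,j_d)\in J_1\times\dots\times J_d$ satisfies

$$3\ell/4<j_1,\qquad j_d\le\ell,\qquad j_{i+1}-j_i>B.\tag{5}$$

A *sign stream* consists of symbols $(x_t^1,\dots,x_t^d,z_t)\in\{\pm1\}^{d+1}$ for $1\le t\le N_1=N+\ell$. Under $Q$, all signs are independent and uniform. The law $P_S$ has density $\Pi_{N_1}(S)$ with respect to $Q$, where

$$\Pi_t(S)=\prod_{\ell<s\le t}\big(1+a_s(S)z_s\chi_s(S)\big),\qquad\chi_s(S)=\prod_{i=1}^dx^i_{s-j_i}.\tag{6}$$

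The known biases satisfy $|a_s(S)|\le\sigma:=\rho\lambda^{-(3d+3)}$. Each sign occurs in at most one factor of (6). The *success* of an algorithm is the average over $S$ of $P_S(\text{answer}=S)$.

*Lemma 2:* Let $\delta\le\lambda^{-(4d+6)}$ and $N=N^*(M)\le n\ell^d$. Then, for some biases, a deterministic $M$-bit algorithm that reads only the last $N$ symbols has success at least $1/2$.

*Proof:* We simulate (1) from the sign stream without using memory. See Appendix B. ∎

*Lemma 3:* Every deterministic $M$-bit algorithm has success at most $2/K+8N\sigma^2(3M/B)^d$.

*Proof:* On average, the state retains a fraction $O(M/B)$ of the information about each factor of $\chi_t(S)$, and these fractions multiply. See Appendix C. ∎

*Lemma 4:* If $\max(M,\ell)\le n$ and $N\le n\ell^d$, then every deterministic $M$-bit algorithm has success at most $2/K+CN_1M/(nK)$.

*Proof:* We bound the rate at which candidates can acquire a likelihood ratio above $2$. See Appendices D and E. ∎

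*Theorem 2:* Let $\ell\ge\ell_0(d)$ and $\delta\le\lambda^{-(4d+6)}$. For every $M\ge1$,

$$N^*(M)\ge c\big[\ell+n\max(1,\ell/M)^d\big].\tag{7}$$

If also $\max(M,\ell)\le n$, then

$$N^*(M)\ge c\,n\ell^d/M.\tag{8}$$

*Proof:* We may assume $N=N^*(M)\le n\ell^d$ and $K\ge16$. Take the algorithm given by Lemma 2.

If $N\le3\ell/4$, then by (5) every $x$-sign in (6) belongs to the unread first $\ell$ symbols. The symbols read are then uniform under every $P_S$, so the success is at most $1/K$. Hence $N>3\ell/4$ and $N_1\le3N$.

The chi-square divergence of $P_S$ from $Q$ is at most $(1+\sigma^2)^N-1$. Success $1/2$ therefore requires $N\ge cn$. Lemma 3 gives $N\ge cn(\ell/M)^d$, which completes (7). Lemma 4 gives (8). ∎

*Theorem 3:* Fix $d$ and $a\ge4d+6$, and consider A1)–A3) with $\delta=\lambda^{-a}$ and $\ell\ge\ell_0(d)$. There is $C=C(d,a)$ such that, within a factor $\lambda^C$,

$$N^*(M)\approx\begin{cases}\ell+n\max(1,\ell/M)^d,& M\ge\lambda^Cn,\\[2pt] n\max(1,\ell^d/M),&\lambda^C\ell\le M\le n.\end{cases}\tag{9}$$

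*Proof:* Combine Theorem 2 with Theorem 1 for $\alpha=\log(2\ell/(\rho\delta))$. In the second range $\ell\le n$, so the additive term $\ell$ is absorbed. ∎

*Remark 3:* The systems used in Lemma 2 can be built on output lags alone, and then they ignore the input. So Theorem 2, with $\ell$ replaced by $p$, also holds for algorithms that choose the input as a function of their state.

## IV. EXAMPLE

We evaluate (9) for $d=4$. The entries of Table I follow from Theorem 3, and no simulation is involved.

TABLE I: SHORTEST SUFFICIENT RECORD, UP TO LOGARITHMIC FACTORS

| Signal level $\rho$ | Memory $M$ | $N^*(M)$ |
|---|---|---|
| $1$ | $\ell^{1/4}$ | $\ell^3$ |
| $1$ | $\ell^{1/2}$ | $\ell^2$ |
| $1$ | $\ell^{3/4}$ or more | $\ell$ |
| $1/\ell$ | $\ell^{3/2}$ | $\ell^{9/2}$ |
| $1/\ell$ | $\ell^2$ | $\ell^4$ |
| $1/\ell$ | $\lambda^C\ell^2$ or more | $\ell^2$ |

For the strong signal, a vanishing fraction of one regressor is as good as unlimited memory. For the weak signal, $\ell^2$ bits, roughly the size of a least-squares covariance matrix, force the square of the off-line record length. A further logarithmic factor of memory removes this loss.

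## V. CONCLUSION

For sparse NARX systems under A1)–A3), with $\delta$ a fixed negative power of $\lambda$ as in Theorem 3, we have determined the data cost of recursive variable selection up to logarithmic factors. The result covers memories that can hold either one regressor or $n$ samples, apart from a logarithmic window at $M=n$.

When $M$ is below both $\ell$ and $n$, Theorem 2 still gives lower bounds, but we have not matched them. The sharp dependence on $\delta$ and on $d$ is also open.

## APPENDIX

Auxiliary symbols are local to each subsection. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma$ for the standard normal density. We need the matrix Hoeffding inequality.

*Lemma 5* ([18, Theorem 1.3], applied to Hermitian dilations): If $X_1,\dots,X_r$ are independent centered $m_1\times m_2$ matrices with $\|X_i\|\le2$, then

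$$\Pr\Big(\Big\|\frac1r\sum_iX_i\Big\|\ge\epsilon\Big)\le(m_1+m_2)e^{-r\epsilon^2/32}.$$

### A. Proof of Lemma 1

Write $\langle\cdot\rangle$ for the average over a scoring segment, with functions evaluated at $\varphi_{k-1}$.

Given its predecessors, each scalar in $y_1,u_1,y_2,\dots$ has density $\gamma(x-\mu)$ with $|\mu|\le\rho$. This is at least $\gamma_-(x)=\gamma(|x|+\rho)$, and $\int\gamma_-\ge1-\rho$. Retain the scalar with probability $\gamma_-(x)/\gamma(x-\mu)$ and erase it otherwise. The resulting sequence is iid.

Let $G$ take values in $[0,1]$ and depend on $s\le2d$ entries. Setting to zero the terms that contain an erased scalar can only decrease $\langle G\rangle$. The decreased average depends on at most $2dn_0$ independent variables, each with effect at most $2d/n_0$. By the bounded differences inequality,

$$\langle G\rangle\ge\int G\,\gamma_-^{\otimes s}-e_0\tag{10}$$

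except with probability $\exp(-cn_0e_0^2)$. Apply this to indicators of cells in at most $2d$ entries, to $f^2/\rho^2$, and to $1-f^2/\rho^2$.

Gaussian martingale and chi-square tail bounds give, with exceptional probabilities of the same form,

$$|\langle\varepsilon1_{\rm cell}\rangle|\le e_0,\qquad|\langle\varepsilon f\rangle|\le\rho e_0,\qquad|\langle\varepsilon^2\rangle-1|\le e_0.$$

Since $|y_k|\le1+|\varepsilon_k|$, Hoeffding's inequality shows likewise that each entry lies outside $[-1/h,1/h]$ with frequency $O(h^2)$. Over all segments there are $e^{O(\alpha)}$ such events. With probability at least $1-e^{-\alpha}/2$, they all hold and all samples are $O(\alpha)$. Rounding then contributes less than the error terms below.

Every table satisfies $|\langle\varepsilon g\rangle|\le\kappa\rho e_0=h^4\rho^2$. If $\vartheta=0$, then $e_0\le h^2\rho^2$. If $\vartheta=1$, then (10) gives $\langle f^2\rangle=\int f^2\gamma^{\otimes d}+O(h^2\rho^2)$. In both cases (3) equals

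$$c_f+\langle(f-g)^2\rangle+O(h^2\rho^2),$$

where $c_f$ is the same for all segments and candidates.

A candidate containing the arguments of $f$ has a table within $d\rho h$ of $f$ on all bounded cells. Its score is therefore at most $c_f+O(h^2\rho^2)$. Hence $\langle(f-\hat g)^2\rangle=O(h^2\rho^2)$ on the winning segment.

The function $f-\hat g$ depends on $s\le2d$ entries. By (10), each cell in $[-2,2]^s$ has frequency at least $ch^s$, and $f-\hat g$ varies by at most $d\rho h$ on it. Thus

$$\int_{[-2,2]^s}(f-\hat g)^2=O(h^2\rho^2).$$

By Cauchy–Schwarz, replacing $\hat g$ by $f$ changes (4) by $O(\rho h/b^{d+1})=O(\rho b)$. By Taylor's formula, (4) with $f$ in place of $\hat g$ equals $\partial_jf(\varphi^*)+O(\rho b)$. A small $c_0$ completes the proof. ∎

### B. Proof of Lemma 2

Shift time so that $t\le\ell$ indexes the initial values. Let $w=y$ if $\ell=p$, and $w=u$ otherwise. Let $w_j^*$ be the entry of $\varphi^*$ for $w$ at lag $j$. With $C_1$ large, set

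$$m=\lceil C_1\lambda\rceil,\qquad k_i=(3m)^i,\qquad r=\rho\lambda^{-(4d+6)}.$$

Consider the systems

$$y_t=r\sin\Theta_t+\varepsilon_t,\qquad\Theta_t=\sum_{i=1}^dk_i(w_{t-j_i}-w^*_{j_i}).\tag{11}$$

For large $\ell$ we have $rk_d^2\le\rho$ and $rk_i\ge\delta\rho$. So A2) and A3) hold, and the contributing variables determine $S$.

*Expansion of the transition density.* Given the past, $(u_t,y_t)$ has density $\gamma(u)\gamma(y)H(y,\Theta_t)$, where

$$H(y,\Theta)=\exp\big(ry\sin\Theta-\tfrac12r^2\sin^2\Theta\big)=\sum_{l\in\mathbb Z}H_l(y)e^{\mathrm il\Theta}.$$

Take the initial pairs iid with density $\gamma(u)\gamma(y)H_0(y)$.

For $|y|\le m$ and $|\operatorname{Im}\Theta|\le1$ we have $|H-1|\le Crm$. Therefore $|H_l(y)-1_{l=0}|\le Crme^{-|l|}$, and dropping the terms with $|l|>m$ multiplies $H$ by $1+O(e^{-m})$. Expanding the remaining terms into sines and cosines gives

$$H_0(y_t)\Big[1+r_1\sum_{v=1}^A\zeta_v(S)\,\psi_{0,v}(y_t)\prod_{i=1}^d\psi_{i,v}(w_{t-j_i})\Big].\tag{12}$$

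Here $A=2^{d+1}m$, $r_1=Crm$ and $|\zeta_v(S)|\le1$. Each $v$ has an associated $l\in\{1,\dots,m\}$. The function $\psi_{0,v}$ is the real or imaginary part of $2H_l/(r_1H_0)$, and $\psi_{i,v}(w)$ is $\cos(lk_iw)$ or $\sin(lk_iw)$. These functions do not depend on $S$, and they are bounded by one when $|y|\le m$.

*Simulation.* Put $\nu(u,y)=\gamma(u)\gamma(y)H_0(y)1_{|y|\le m}$. Draw independent uniform colors $v_t^0,\dots,v_t^d\in\{1,\dots,A\}$. Set

$$a_t(S)=r_1A^{d+1}\zeta_v(S)\quad\text{if }v_t^0=v^1_{t-j_1}=\dots=v^d_{t-j_d}=v,$$

and $a_t(S)=0$ if these colors are not all equal. Then $|a_t(S)|\le Crm^{d+2}\le\sigma$.

On receiving symbol $t$, draw $(u_t,y_t)$ with density proportional to the Riesz product

$$\nu(u,y)\big(1+z_t\psi_{0,v_t^0}(y)\big)\prod_{i=1}^d\big(1+x_t^i\psi_{i,v_t^i}(w)\big).\tag{13}$$

This uses neither memory nor knowledge of $S$.

We check that (13) has integral $1+O(e^{-m}/r)$. Since $\gamma(y)H(y,\Theta)$ is a normal density of unit variance,

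$$\Big|\iint\gamma(u)\gamma(y)H_l(y)e^{\mathrm i\xi w}\,du\,dy\Big|\le e^{-\xi^2/2},$$

and at $\xi=0$ this integral is $1_{l=0}$. A nonempty product of the $\psi_{i,v_i}$ with distinct $i\ge1$ contains only frequencies $\xi=\sum\pm l_ik_i$. These satisfy $|\xi|\ge m$, because the largest $k_i$ dominates. Finally, $|H_l|\le H_0$, so restricting to $|y|\le m$ changes each integral by at most $e^{-m}$. Expanding (13) proves the claim.

Now multiply (6) by the product of (13) over $t$, and average over uniform signs and colors. For $t>\ell$, group together $z_t$, the signs $x^i_{t-j_i}$, and their colors. These groups are disjoint. Group $t$ contributes exactly the bracket in (12), and every ungrouped factor averages to one.

So on $\{\max_t|y_t|\le m\}$, the simulated record has density at least $1-O(N_1e^{-m}/r)$ times that of (11). Under (11), this event has probability at least $1-N_1e^{-m}$. Since $\log(N_1/r)=O(\lambda)$, a large $C_1$ makes the total variation distance smaller than $1/6$.

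Feeding the last $N$ pairs to the selection algorithm gives success at least $1/2$. Fix the colors and all other auxiliary randomness at values that preserve this bound. ∎

### C. Proof of Lemma 3

Cut time into blocks of length $B$, padding the last with idle steps of zero bias. Let $\mathcal H_t$ be generated by $z_1,\dots,z_t$ and the states at block ends up to time $t$.

Under $Q$, given $\mathcal H_t$, the $x$-signs of different blocks are independent. In a completed block $k$, they are uniform on the set $E_k\subset\{\pm1\}^{dB}$ of patterns that produce the observed state transition. Put $D_k=\log(2^{dB}/|E_k|)$. Given all earlier blocks and the $z$-signs, the mean of $D_k$ is the entropy of the next state. It is therefore at most $M\log2$.

Order the signs $x_s^i$ within a block first by $i$ and then by $s$. Under the uniform law on $E_k$, let $\mu_s^i$ be the conditional mean of $x_s^i$ given its predecessors, and let $\beta_s^i$ be the mean of $(\mu_s^i)^2$. The entropy chain rule and Pinsker's inequality give

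$$\sum_i\sum_{s\in\text{block }k}\beta_s^i\le2D_k.$$

Each set $t-J_i$ meets at most two blocks, and different $i$ meet different blocks. Successive conditioning gives, for $t>\ell$,

$$\frac1K\sum_SE_Q\prod_i\beta^i_{t-j_i}\le\Big(\frac{4M\log2}{B}\Big)^d\le\Big(\frac{3M}B\Big)^d.\tag{14}$$

Fix $S$, and let $\Lambda_t=E_Q[\Pi_t\mid\mathcal H_t]$. The $x$-signs in $\Pi_t$ belong to blocks completed before time $t$. Hence

$$\Lambda_t=\Lambda_{t-1}(1+a_tz_tm_t),\qquad m_t=E_{P_S}[\chi_t\mid\mathcal H_{t-1}].$$

Let $\mathcal U_t$ consist of all $x_s^i$ with $s<t-j_i$. By (5), its members in the block of $x^i_{t-j_i}$ are exactly the predecessors of that sign. Also, $\Pi_{t-1}$ is determined by $\mathcal H_{t-1}$ and $\mathcal U_t$. Given these, the remaining $x$-signs have the same law under $P_S$ as under $Q$, so

$$E_{P_S}[\chi_t\mid\mathcal H_{t-1},\mathcal U_t]=\prod_i\mu^i_{t-j_i}.\tag{15}$$

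Let $\tau$ be the first time at which $\Lambda_t>2$. Let $t_0<t$ be the end of the block containing $t-j_1$. Since $2j_1-j_d>2B$, the density $\Pi_{t_0}$ involves no $x$-sign from the $d$ blocks in (15). Given $\mathcal H_{t_0}$, those blocks therefore keep their independent uniform laws under $P_S$. By (15) and Jensen's inequality,

$$E_{P_S}[1_{\tau\ge t}m_t^2]\le E_{P_S}\Big[1_{\Lambda_{t_0}\le2}\prod_i\beta^i_{t-j_i}\Big]\le2E_Q\prod_i\beta^i_{t-j_i}.$$

The process $\Lambda$ is a $Q$-martingale, and $x\le2(x-1)^2$ for $x\ge2$. Thus

$$P_S(\tau\le N_1)\le2E_Q(\Lambda_{\tau\wedge N_1}-1)^2\le4\sigma^2\sum_{t>\ell}E_{P_S}[1_{\tau\ge t}m_t^2].$$

Finally, $P_S(\text{answer}=S)\le2Q(\text{answer}=S)+P_S(\tau\le N_1)$. Average over $S$ and apply (14). ∎

### D. A Uniform Bound for Matrices with Predictable Columns

Here and in Appendix E, $N\le n\ell^d$. Call an event *negligible* if its probability is $O(\epsilon_*)$, where $\epsilon_*=(\sigma/(N_1K))^{10}$. Note that $\log(1/\epsilon_*)=O(\lambda)$.

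*Lemma 6:* Let $x$ be uniform on $\{\pm1\}^{N_1}$. For each of $K$ indices $S$, let $A(S)$ be a matrix with $N_1$ columns and a common number, at most $N_1K$, of rows. Suppose that $\|A(S)\|\le1$ and that column $s$ depends only on $x_1,\dots,x_{s-1}$. Outside a negligible event, every convex combination $A$ of the $A(S)$ satisfies

$$\|Ax\|\le C\lambda^3(\|A\|_F+1).$$

*Proof:* *One matrix.* If $\Delta$ has predictable columns, then $E\exp(v^T\Delta x-\frac12\|\Delta^Tv\|^2)\le1$ for every fixed $v$. Integrating over $v\sim\mathcal N(0,\beta^{-2}I)$ gives

$$E\Big[\det(I+\Delta\Delta^T/\beta^2)^{-1/2}\exp\big(\tfrac12(\Delta x)^T(\beta^2I+\Delta\Delta^T)^{-1}\Delta x\big)\Big]\le1.$$

By Markov's inequality, with probability at least $1-e^{-u}$,

$$\|\Delta\|\le\beta\quad\Longrightarrow\quad\|\Delta x\|^2\le2\beta^2(\operatorname{rank}\Delta+2u).\tag{16}$$

*Predictable low-rank approximation.* Given a matrix $X$ and $\epsilon>0$, construct $X^\epsilon$ column by column, starting from the orthogonal projection $P=0$. Let $X_{\le s}$ denote the first $s$ columns. When column $X_s$ arrives, and for as long as $\|(I-P)X_{\le s}\|>2\epsilon$, add a leading left singular vector of this matrix to the range of $P$. Call the resulting projection $P_s$, and output $P_sX_s$. This construction preserves predictability.

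We claim that $\|X-A\|\le\epsilon$ implies

$$\operatorname{rank}X^\epsilon\le\|A\|_F^2/\epsilon^2,\qquad\|X^\epsilon-A\|\le C\lambda\epsilon.\tag{17}$$

The added vectors $v$ are orthonormal, and each satisfies $\|v^TX\|>2\epsilon$, hence $\|v^TA\|>\epsilon$. This gives the rank bound.

For the norm bound, put $P_{N_1+1}=I$, and let $E_s$ be the projection onto coordinate $s$. Then

$$X-X^\epsilon=\sum_{s<s'}(P_{s'}-P_{s'-1})XE_s.$$

Split the pairs $s<s'$ into $O(\lambda)$ layers by their highest differing binary digit. Each layer is a union of rectangles with disjoint $s$-ranges and disjoint $s'$-ranges, so its contribution is block diagonal. If a rectangle's $s$-range ends at $s_0$, its block is a compression of $(I-P_{s_0})X_{\le s_0}$ and has norm at most $2\epsilon$. This proves (17).

*Chaining.* For $1\le k\le k_*=\lceil\log_2N_1\rceil$, let $r_k=\lceil C\lambda4^k\rceil$. Any list of $r_k$ indices defines an average $X_k$ of the $A(S)$, and then $\tilde X_k=(X_k)^{2^{-k}}$. Put $\tilde X_0=0$.

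There are at most $K^{2r_k}$ differences $\Delta_k=\tilde X_k-\tilde X_{k-1}$, each with predictable columns. Outside a negligible event, (16) holds for all of them, with $\beta=C\lambda2^{-k}$ and $u=C\lambda^24^k$.

Fix such a realization and a convex combination $A$. By Lemma 5, sampling indices according to its weights yields lists with $\|X_k-A\|\le2^{-k}$. By (17),

$$\|\Delta_k\|\le C\lambda2^{-k},\qquad\operatorname{rank}\Delta_k\le2\cdot4^k\|A\|_F^2.$$

So (16) gives $\|\Delta_kx\|\le C\lambda(\|A\|_F+\lambda)$. Also $\|(A-\tilde X_{k_*})x\|\le C\lambda$. Summing over $k$ proves the lemma. ∎

### E. Proof of Lemma 4

All expectations are under $Q$. The hypothesis gives

$$\max(M,\ell)\,\sigma^2\le\lambda^{-(6d+6)}.\tag{18}$$

Cut time into $R$ blocks of length $\ell$, padding as before. Let $V_k$ consist of the state at the end of block $k$ and the $x$-signs of that block. Let $L_k(S)$ be the product of the factors of (6) in block $k$, with $L_1=L_{R+1}=1$. Both $V_{k+1}$ and $L_{k+1}$ are functions of $V_k$ and the independent block $k+1$.

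*Removing large likelihood ratios.* Fix $S$. Starting from $\bar U_0=1$, define

$$U_k=\bar U_k1_{\bar U_k\le2},\qquad r_k=\bar U_k-U_k,\qquad\bar U_{k+1}=E[U_kL_{k+1}\mid V_{k+1}].$$

By induction, $U_k$ is at most the likelihood ratio of $V_k$, and $1-EU_R=\sum_kEr_k$. Therefore

$$P_S(\text{answer}=S)\le2Q(\text{answer}=S)+\sum_kEr_k.\tag{19}$$

Put $\xi_1=0$ and $\xi_k=U_{k-2}L_{k-1}(L_k-1)$. Write

$$U_kL_{k+1}=\bar U_k+\bar U_k(L_{k+1}-1)-r_kL_{k+1}.$$

By the Markov property, the middle term has the same conditional mean given $V_{k+1}$ as $\xi_{k+1}$. Iterating,

$$\bar U_k=1+E\Big[\sum_{i\le k}\xi_i-\sum_{i<k}r_iL_{i+1}\,\Big|\,V_k\Big].$$

Let $\eta=1/(2\lceil\log_2(R+1)\rceil)\ge c/\lambda$. For each dyadic interval $I\subset\{1,\dots,R\}$, set

$$Z_I=\sum_{i\in I}\xi_i,\qquad D_I=\big(E[Z_I\mid V_{\max I}]-\eta\big)_+.$$

Every initial interval is a disjoint union of at most $1/(2\eta)$ dyadic intervals. Thus

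$$\bar U_k\le\frac32+E\Big[\sum_{\max I\le k}D_I-\sum_{i<k}r_iL_{i+1}\,\Big|\,V_k\Big].\tag{20}$$

*A last-exit argument.* Let $\tau$ be the *last* $k\le R$ with $\bar U_k>2$, or zero if there is none. The event $\{\tau=k\}$ depends only on $V_k$ and later blocks. So the conditioning in (20) can be dropped after multiplying by $1_{\tau=k}$ and taking expectations. On this event, $\bar U_k-\frac32\ge r_k/4$. Summing over $k\ge1$ gives

$$\sum_kE\big[r_k\big(\tfrac141_{\tau=k}+L_{k+1}1_{\tau>k}\big)\big]\le\sum_IED_I.$$

Now $r_k>0$ implies $\tau\ge k$. Given $V_k$, the variable $L_{k+1}$ has mean one and variance at most $2\ell\sigma^2$, so $E[\min(\frac14,L_{k+1})\mid V_k]\ge\frac18$. It follows that

$$\sum_kEr_k\le8\sum_IED_I.\tag{21}$$

*One dyadic interval.* Fix $I$, and let $t$ range over the times in its blocks with $\ell<t\le N_1$. For $t$ in block $k$, let $\Pi'_t(S)$ be the product of the factors of (6) with $(k-2)\ell<s<t$. Set

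$$w_t(S)=\frac{a_t(S)\,U_{k-2}(S)\,\Pi'_t(S)}{4\sigma}\,1_{\Pi'_t(S)\le2}\in[-1,1].$$

Hoeffding's inequality in the $z$-signs gives $Q(\Pi'_t(S)>2)\le\exp(-c/(\ell\sigma^2))$. By (18), the union of these events is negligible. Outside it, telescoping gives

$$Z_I(S)=4\sigma\sum_tz_tw_t(S)\chi_t(S).\tag{22}$$

For a set $G$ of indices $S$, put $Y_t(G)=\sum_{S\in G}w_t(S)\chi_t(S)$. We claim that, outside a negligible event, every $G$ satisfies

$$\sum_tY_t(G)^2\le v_G:=C\lambda^{6d}|G|\big(\ell|I|+|G|\big).\tag{23}$$

For nonempty $G$, let $g=1_G/|G|$. For $0\le i\le d$, define the vector

$$Y^{(i)}(t,j_1,\dots,j_i)=\sum_{j_{i+1},\dots,j_d}g_S\,w_t(S)\prod_{i'>i}x^{i'}_{t-j_{i'}}.$$

Fix $i\ge1$, and condition on all $z$-signs and all $x^{i'}$ with $i'\ne i$. Let $A(S)$ have the entry $w_t(S)\prod_{i'>i}x^{i'}_{t-j_{i'}}$ in row $(t,j_1,\dots,j_{i-1})$ and column $t-j_i$, for each $t$, and zeros elsewhere. Each row and column has at most one nonzero entry, so $\|A(S)\|\le1$.

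The columns are predictable. Indeed, $U_{k-2}$ involves only times up to $(k-2)\ell<t-j_i$, and $\Pi'_t(S)$ involves $x_s^i$ only for $s<t-j_i$. For $A=\sum_Sg_SA(S)$, we have $Ax^i=Y^{(i-1)}$ and $\|A\|_F=\|Y^{(i)}\|$. Lemma 6 therefore gives, for all $G$ at once,

$$\|Y^{(i-1)}\|\le C\lambda^3(\|Y^{(i)}\|+1).$$

Since $\|Y^{(d)}\|^2\le\ell|I|/|G|$, this proves (23).

Now take $G=\{S:D_I(S)>0\}$. This set is a function of $V_{\max I}$, so

$$\sum_SED_I(S)=E\Big[\sum_{S\in G}Z_I(S)-\eta|G|\Big].\tag{24}$$

Given all $x$-signs, $G$ has at most $2^M$ possible values. For each fixed nonempty value, $\sum_tz_tY_t(G)$ is a martingale in the $z$-signs. The probability that it exceeds $\sqrt{2v_Gu}$ while (23) holds is at most $e^{-u}$. Take $u=C\lambda M$ and use (22). Outside a negligible event,

$$\sum_{S\in G}Z_I(S)\le C\sigma\sqrt{M\lambda^{6d+1}|G|(\ell|I|+|G|)}\le\eta|G|+CM\sigma^2\lambda^{6d+2}\ell|I|.$$

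The last step uses the arithmetic–geometric mean inequality and $C\sigma\sqrt{M\lambda^{6d+1}}\le\eta/2$, which follows from (18).

Since $E\xi_k^2=O(1)$, Cauchy–Schwarz bounds the contribution of the negligible event to (24) by $CKR\sqrt{\epsilon_*}\le\sigma^2$. Hence

$$\sum_SED_I(S)\le CM\sigma^2\lambda^{6d+2}\ell|I|.$$

Finally, $\sum_I\ell|I|\le C\lambda N_1$. By (19) and (21), the success is at most

$$\frac2K+\frac{CM\sigma^2\lambda^{6d+3}N_1}{K}\le\frac2K+\frac{CN_1M}{nK}.\qquad∎$$
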